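# When the Rate Is a Coordinate: A Short Proof of Rate-Certificate Transfer for Contact Splittings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kevrekidis proved that an order-$r$ contact splitting inherits the decay certificate of its contact Hamiltonian over a finite horizon, up to errors of order $h^r$ and a backward-error defect. We give a shorter proof of all three parts of that theorem under the same hypotheses. We append the decay envelope to the state as one more coordinate and apply Grönwall's inequality once. Each part is then read off from the resulting estimate and the contact identity. The envelope comparison comes out two-sided, and the discrete bound holds with the unperturbed envelope. We also show that the discrete bound needs no backward error analysis and holds for every one-step method of order $r$.

## 1 Introduction

Momentum methods in optimization can be viewed as discretizations of damped mechanical systems, whose convergence is often certified by a decaying energy [2, 3]. For contact Hamiltonian systems the decay law is built into the equations of motion: the Hamiltonian $H$ changes at the relative rate $-\partial_sH$.

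An algorithm, however, takes steps of positive size $h$, and the certificate has to survive them. The main theorem of Kevrekidis [1, Theorem 3.2] establishes this for contact splittings. It asserts that a modified certificate decays along a modified flow, that the modified decay envelope is close to the original one, and that the iterates obey the original envelope up to a small error. Its proof estimates the first two separately and combines them to obtain the third.

This note shows that *all three assertions follow from one comparison of two solution curves, once the envelope is counted as part of the state.*

### 1.1 Related Work

França, Jordan and Vidal [4] used backward error analysis (BEA) to carry continuous-time rates over to presymplectic integrators. The theorem of [1] is a contact counterpart, built on contact Hamiltonian mechanics [5] and contact splitting integrators [6]. Its proof in [1, Lemma 3.1 and Appendix D] is the only earlier one we know. Lyapunov estimates that use only the order of the integrator appear in [7].

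Our ingredients are classical. The extra coordinate is the reciprocal of the scale variable in the symplectization of a contact manifold [8, Appendix 4], which is used to construct integrators in [9]. Comparison of nearby differential equations and accumulation of local errors are treated in [10, Sections I.10 and II.3]. The proof in [1] already compares the two flows, without the extra coordinate. Evaluating a Lipschitz certificate on nearby trajectories is also how [1, Corollary 3.5] handles auxiliary Lyapunov functions, and we apply that step to the Hamiltonian certificate itself. What we add is the observation that these steps, with the extra coordinate, make the remaining estimates unnecessary.

### 1.2 Contributions and Structure

Section 2 fixes notation and derives the contact identity. Section 3 states the hypotheses and proves the theorem. Section 4 compares the two proofs. No result of [1] is used.

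- **A proof from one estimate.** Theorem 3.2 contains every conclusion of [1, Theorem 3.2]. Its proof needs no decay lemma for the modified certificate and no estimate of integrated rates or their exponentials. The discrete bound does not pass through the modified certificate.
- **Transfer without backward error analysis.** Proposition 3.3 proves the discrete bound from the order of the method alone. The Baker–Campbell–Hausdorff and shadowing arguments of [1, Appendix C] are therefore not needed to apply that bound.

## 2 Contact-Hamiltonian Setting

Let $f:\mathbb R^d\to\mathbb R$ be the objective, with minimum value $f^\star$. States are points $z=(x,p,s)$ of $J^1(\mathbb R^d)=\mathbb R^d\times\mathbb R^d\times\mathbb R$, with the Euclidean norm.

**Contact Flows.** A $C^1$ function $G$ has the contact vector field
$$
X_G=\bigl(\nabla_pG,\;-\nabla_xG-p\,\partial_sG,\;p\cdot\nabla_pG-G\bigr).
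$$
We write $\Phi_G^tz_0$ for a trajectory of $X_G$ starting at $z_0$. Along it, the chain rule gives
$$
\dot G=\nabla_xG\cdot\nabla_pG-\nabla_pG\cdot(\nabla_xG+p\,\partial_sG)+\partial_sG\,(p\cdot\nabla_pG-G)=-G\,\partial_sG .
$$

**Conformal Factor.** The decay envelope of this trajectory is
$$
R_G(t)=\exp\Bigl(-\int_0^t\partial_sG(\Phi_G^\tau z_0)\,d\tau\Bigr).
$$
It satisfies $\dot R_G=-R_G\,\partial_sG$, so $G/R_G$ is constant along the trajectory:
$$
G(\Phi_G^tz_0)=R_G(t)\,G(z_0). \tag{1}
$$

**Discretization.** A one-step method $\Psi_h$ has order $r$ for $H$ on a set $U$ if, for small $h$,
$$
\|\Psi_h(y)-\Phi_H^hy\|\le C_{\rm loc}\,h^{r+1}\qquad(y\in U). \tag{2}
$$
A contact splitting is such a method obtained by composing exact flows of summands of $H$. The iterates are $z_n=(x_n,p_n,s_n)=\Psi_h^n(z_0)$.

## 3 Certificate-Transfer Theory

### 3.1 From the contact identity to the certificate

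Fix a Hamiltonian $H$ and a reference value $H^\star$. The certificate is $\mathcal E=H-H^\star$. Subtracting $H^\star$ from (1) gives, for any $G$,
$$
G(\Phi_G^tz_0)-H^\star=R_G(t)\bigl(G(z_0)-H^\star\bigr)+H^\star\bigl(R_G(t)-1\bigr). \tag{3}
$$
This identity is the only contact geometry we need.

### 3.2 Assumptions

The hypotheses are those of [1]. Implied constants may depend on the horizon $T$ but not on $h$.

**Assumption 1** (Regularity and compactness). A compact set $U$, a horizon $T>0$ and integers $q\ge r\ge1$ are fixed. The Hamiltonian $H$ and the sub-flows of the order-$r$ contact splitting $\Psi_h$ are $C^{q+2}$ near $U$. For small $h$, the exact, modified and numerical trajectories from $z_0$ stay in $U$ up to time $T$.

**Assumption 2** (Positive certificate region). On $U$:

- (i) $H^\star=f^\star\ge0$ and $\mathcal E\ge0$;
- (ii) $\partial_sH\ge0$;
- (iii) $f(x)-f^\star\le C_{\rm cmp}\,\mathcal E(z)$ for a constant $C_{\rm cmp}\ge0$.

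**Assumption 3** (Backward-error input). For small $h$ there is a modified Hamiltonian $\widetilde H=\widetilde H_{h,q}$ on a compact set $U'\subseteq U$ that contains the iterates, such that:

- (i) $\widetilde H-H=O(h^r)$ in $C^1(U')$;
- (ii) $\|z_n-\Phi_{\widetilde H}^{nh}z_0\|\le\delta_{\rm BEA}$ for $nh\le T$, where $\delta_{\rm BEA}=O(h^q)$, or $O(e^{-c/h})$ for analytic data.

As in [1], the modified flow is taken in $U'$, where $\widetilde H$ is given. We write
$$
\widetilde{\mathcal E}=\widetilde H-H^\star,\qquad \widetilde R=R_{\widetilde H},\qquad \rho_{\rm BEA}=\operatorname{Lip}_{U'}(\widetilde{\mathcal E})\,\delta_{\rm BEA}.
$$

Two comments are in order. First, $\delta_{\rm BEA}=O(h^r)$ in both cases. Second, a map that is $C^1$ near a compact set is Lipschitz on that set, even if the set is not convex. The mean value inequality handles pairs of points within a small fixed distance, and boundedness handles all other pairs.

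Our only other tool is Grönwall's inequality.

**Lemma 3.1** (Grönwall). *Let $a,b,L\ge0$. If $g$ is continuous and $g(t)\le a+bt+L\int_0^tg$ on $[0,T]$, then $g(t)\le(a+bt)e^{Lt}$ there.*

*Proof.* Put $F(t)=a+bt+L\int_0^tg$. Then $F'\le b+LF$, so $(e^{-Lt}F)'\le b$. Integrate and use $g\le F$. ∎

### 3.3 The rate-transfer theorem

**Theorem 3.2** (Rate transfer). *Under Assumptions 1–3 there are constants $C_0$, $C_T$, $C_{{\rm mod},T}$, independent of $h$, such that the following hold for small $h$, all $t\in[0,T]$ and all $nh\le T$.*

**(i) Modified certificate decay.** *With $C_0=0$ if $H^\star=0$,*
$$
\widetilde{\mathcal E}(\Phi^t_{\widetilde H}z_0)\le\widetilde R(t)\,\widetilde{\mathcal E}(z_0)+C_0h^r .
$$

**(ii) Conformal-factor perturbation.**
$$
|\widetilde R(t)-R_H(t)|\le C_Th^rt .
$$

**(iii) Discrete transfer.**
$$
\mathcal E(z_n)\le R_H(nh)\,\mathcal E(z_0)+C_{{\rm mod},T}\,h^r. \tag{4}
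$$
*In particular, in the form stated in [1],*
$$
\mathcal E(z_n)\le\bigl[R_H(nh)+C_Th^r\,nh\bigr]\mathcal E(z_0)+\rho_{\rm BEA}+C_{{\rm mod},T}\,h^r, \tag{5}
$$
*and $f(x_n)-f^\star$ is at most $C_{\rm cmp}$ times the right side of (4) or (5).*

*Proof.* Add a real coordinate $w$ to the state and define
$$
Y_G(z,w)=\bigl(X_G(z),\,-w\,\partial_sG(z)\bigr).
$$
The curves $u(t)=(\Phi_H^tz_0,R_H(t))$ and $\tilde u(t)=(\Phi_{\widetilde H}^tz_0,\widetilde R(t))$ are trajectories of $Y_H$ and $Y_{\widetilde H}$ from the same point $(z_0,1)$. For small $h$ both lie in the compact set $Q=U\times[0,e^{MT}]$, where $M=1+\max_U|\partial_sH|$. Let $L$ be a Lipschitz constant of $Y_H$ on $Q$.

The field $Y_G$ is linear in $(G,\nabla G)$, with coefficients bounded on $Q$. Assumption 3(i) therefore gives $\|Y_{\widetilde H}(\tilde u)-Y_H(\tilde u)\|\le Ah^r$, with $A$ independent of $h$. Subtracting the two differential equations and integrating,
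$$
\|\tilde u(t)-u(t)\|\le Ah^rt+L\int_0^t\|\tilde u-u\|\,d\tau .
$$
By Lemma 3.1,
$$
\boxed{\;\|\tilde u(t)-u(t)\|\le C_Th^rt,\qquad C_T=Ae^{LT}.\;} \tag{6}
$$

*Part (ii)* is the last coordinate of (6).

*Part (i)* is (3) with $G=\widetilde H$. Indeed, $H^\star\ge0$ and $R_H\le1$ by Assumption 2, so the last term of (3) is at most $H^\star(\widetilde R-R_H)\le H^\star C_TTh^r$. Take $C_0=H^\star C_TT$.

*Part (iii)* uses the other coordinates of (6). With Assumption 3(ii), they give
$$
\|z_n-\Phi_H^{nh}z_0\|\le\delta_{\rm BEA}+C_TTh^r=O(h^r). \tag{7}
$$
For $G=H$ the last term of (3) is nonpositive, so $\mathcal E(\Phi_H^{nh}z_0)\le R_H(nh)\,\mathcal E(z_0)$. Hence
$$
\mathcal E(z_n)\le R_H(nh)\,\mathcal E(z_0)+\operatorname{Lip}_U(H)\,\|z_n-\Phi_H^{nh}z_0\|, \tag{8}
$$
and (7) yields (4). The additional terms in (5) are nonnegative, and the objective bound is Assumption 2(iii) at $z_n$. ∎

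The constant $C_T$ depends only on $H$, $U$, $T$ and the implied constant in Assumption 3(i). Estimate (6) does not use Assumption 2, so part (ii) also holds for damping of either sign.

### 3.4 Transfer without backward error analysis

The proof of the theorem is complete. The modified Hamiltonian entered (4) only through (7), which is the ordinary global error bound of an order-$r$ method. Assumption 3 can therefore be dropped from the statement about the iterates.

**Proposition 3.3** (Transfer for any order-$r$ method). *Let $H$ be $C^2$ near a compact set $U$ on which Assumption 2 holds. Let $\Psi_h$ be any map satisfying (2), contact or not. Suppose the exact and numerical trajectories from $z_0$ stay in $U$ up to time $T$. Then there is a constant $C$ such that, for small $h$ and $nh\le T$,*
$$
\mathcal E(z_n)\le R_H(nh)\,\mathcal E(z_0)+Ch^r\,nh ,
$$
*and $f(x_n)-f^\star$ is at most $C_{\rm cmp}$ times the right side.*

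*Proof.* See Appendix A. ∎

## 4 Discussion

The proof in [1] has five steps:

1. It derives a forced differential inequality for $\widetilde{\mathcal E}$ and integrates it by Grönwall's inequality.
2. It compares the two flows by a second Grönwall argument.
3. It converts that comparison into one for the integrated rates.
4. It exponentiates and then linearizes the exponential.
5. It passes from $\mathcal E$ to $\widetilde{\mathcal E}$, applies shadowing and parts (i) and (ii), and passes back.

The proof above keeps step 2, in one more dimension. The extra coordinate makes steps 3 and 4 unnecessary. Identity (3) replaces step 1, since part (i) is now a consequence of part (ii). The single Lipschitz bound (8) replaces step 5.

**Limitations.** As in [1], the horizon is finite, and both confinement to $U$ and the objective comparison are assumed. The constants can grow rapidly with $T$. Inequality (4) absorbs two terms of (5) into its constant and does not improve the order of the error. Remark A.1 keeps those terms separate.

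**Future directions.** By Proposition 3.3, an $O(h^r)$ bound on a fixed horizon does not distinguish contact splittings from other methods of the same order. Any advantage must appear in the constants, in the admissible step sizes, or over longer times. Orvieto [11] obtains quantitative iteration bounds for heavy ball from modified Verlet energies, and it would be interesting to have analogous bounds for state-dependent damping.

## Appendix A. Deferred Proof and a Remark on Constants

Nothing in this appendix is needed for Theorem 3.2.

*Proof of Proposition 3.3.* Choose a compact neighborhood $N$ of $U$ near which $H$ is $C^2$, and let $L$ be a Lipschitz constant of $X_H$ on $N$. Since $X_H$ is bounded on $N$, exact trajectories starting in $U$ stay in $N$ for time $h$ when $h$ is small. Lemma 3.1 with $b=0$ then gives
$$
\|\Phi_H^hy-\Phi_H^hy'\|\le e^{Lh}\|y-y'\|\qquad(y,y'\in U).
$$
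Together with (2), this shows that $\varepsilon_n=\|z_n-\Phi_H^{nh}z_0\|$ satisfies
$$
\varepsilon_0=0,\qquad \varepsilon_{n+1}\le e^{Lh}\varepsilon_n+C_{\rm loc}h^{r+1}.
$$
Thus $\varepsilon_n\le C_{\rm loc}e^{LT}h^r\,nh$ for $nh\le T$. Insert this into (8), whose derivation did not involve $\widetilde H$, and apply Assumption 2(iii). ∎

**Remark A.1** (Separating the sources of error). In [1], the constants $C_0$ and $C_{{\rm mod},T}$ are assembled from $T$, $H^\star$ and Assumption 3(i) alone. Identity (3) also gives constants of that kind for part (i) and (5).

Let $Bh^r$ bound $|\widetilde H-H|$ and $|\partial_s\widetilde H-\partial_sH|$ on $U'$, and take $BTh^r\le\frac12$. Since $\partial_sH\ge0$, we have $\widetilde R\le e^{BTh^r}\le1+2BTh^r\le2$. So (3) gives part (i) with $C_0=2BTH^\star$. Following the bookkeeping of [1],
$$
\mathcal E(z_n)\le\widetilde{\mathcal E}(\Phi_{\widetilde H}^{nh}z_0)+\rho_{\rm BEA}+Bh^r\le\widetilde R(nh)\,\mathcal E(z_0)+\rho_{\rm BEA}+(3B+C_0)h^r .
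$$
By part (ii), inequality (5) holds with $C_{{\rm mod},T}=B(3+2TH^\star)$.
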